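# Sharp bounds on the depth of the local minima created by right-hand side allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** Right-hand side allocation turns a constraint-coupled mixed integer program into a continuous but nonconvex master problem. This paper asks how deep its local minima are, and whether they become deeper as agents are added. Consider $N$ agents with continuous costs on polytopes and $m$ linear coupling equations. Let $\rho_1\geq\rho_2\geq\cdots$ be the maximal gaps between the costs and their convex envelopes. For every $\varepsilon>0$, we contract the feasible set to a point while raising no cost by more than $\rho_1+\cdots+\rho_{m+1}+\varepsilon$. For scalar allocations, every $k$-dimensional homology class of a sublevel set vanishes once the level rises by more than $\rho_{k+1}+\cdots+\rho_{k+m+1}$. This bound is attained for each $k\leq N-m-1$. For one budget constraint and Lipschitz costs on bounded intervals, we then add noise, at inverse temperature $\beta$, to the continuous-time distributed allocation update. On any connected graph, its relaxation time is at most $e^{\beta(\rho_1+\rho_2)}$ times a polynomial in $N$, $\beta$, the Lipschitz constant and the interval length. The exponent is optimal.

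**Keywords** mixed integer programming, decomposition methods, Shapley–Folkman lemma, energy barriers, distributed optimization

## 1 Introduction

Large mixed integer programming (MIP) problems often consist of many small subsystems sharing a resource. Right-hand side allocation gives each subsystem a budget and then optimizes the budgets. It has been developed for convex programs [1] and for mixed integer linear programs [2]. Tian, Liu and Yu [3] applied it to nonlinear MIP without convexifying the subsystems. Their master problem is therefore nonconvex. Their algorithms seek local solutions, and their experiments rely on random restarts. This raises a question: how far must the cost rise before an allocation can leave a local minimum and reach a global one?

The classical tool for such problems is the Shapley–Folkman lemma [4]. Ref. [5] used it to bound the duality gap independently of the number of agents, and Ref. [6] obtained the tight bound $\rho_1+\cdots+\rho_m$. Refinements and algorithms appear in [7–9]. These results produce one good feasible point, and do not describe the landscape between feasible points. Closer to our question is the proof of the Steinitz lemma in [10], which passes through vertices with few fractional coordinates. That idea can produce a single path with small overshoot, but its choices are discontinuous, so it does not control families of paths. For wide neural networks, Ref. [11] proved asymptotic connectedness of sublevel sets.

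Noise is the usual means of crossing barriers. Ref. [12] showed that a noisy distributed allocation method escapes saddle points. For a smooth function on a fixed compact manifold, Ref. [13] identified the low-temperature exponent of the relaxation time with the depth of the deepest nonglobal minimum. That result does not give a prefactor polynomial in the dimension. Under a budget constraint, Refs. [14,15] obtained spectral gaps uniform in $N$ for identical costs that are regular bounded perturbations of a strongly convex function, and Ref. [16] treated convex and weakly perturbed costs. These works do not determine the dependence on the height of the barriers.

This paper determines the worst-case depth. We first contract all feasible allocations simultaneously, at a cost governed by the $m+1$ most nonconvex agents. For scalar allocations, this yields the exact worst-case lifetime of homology classes in each degree. To our knowledge, Shapley–Folkman bounds of this kind are new. For one budget constraint and Lipschitz costs on bounded intervals, we next show that the same constant $\rho_1+\rho_2$ is the optimal exponent for the noisy distributed dynamics. This holds at every temperature with a polynomial prefactor, and the costs may be different, nonsmooth and not strongly convex. Finally, we give extremal examples, which for $m=1$ satisfy the assumptions of [3].

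## 2 Preliminaries

### 2.1 Problem formulation

The problem considered in [3] is

$$\min\ \sum_{i=1}^N f_i(x_i,y_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i,y_i)\leq0,\quad (x_i,y_i)\in X_i\times Y_i. \tag{1}$$

Each $X_i$ is compact and convex, each $Y_i$ is a finite integer set, and we take $f_i,g_i$ to be continuous. The structural results of [3] use the following condition. We need it only in Proposition 1(b).

**Assumption 1** (Convexity and separation). We have $f_i=f_{ic}(x_i)+f_{ib}(y_i)$ and $g_i=g_{ic}(x_i)+g_{ib}(y_i)$, with $f_{ic}$ and $g_{ic}$ convex.

### 2.2 Decomposition of the MIP problem

Fix a penalty $M>0$ and write $u^+=\max\{u,0\}$. The cost of agent $i$ under the budget $z_i$ is

$$p_i(z_i)=\min_{(x_i,y_i)\in X_i\times Y_i}\big\{f_i(x_i,y_i)+M(g_i(x_i,y_i)-z_i)^+\big\}. \tag{2}$$

This function is nonincreasing and $M$-Lipschitz. The master problem of [3] minimizes $\sum_i p_i(z_i)$ subject to $\sum_i z_i=0$. We study the more general problem

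$$\min_{z\in P}\ F(z)=\sum_{i=1}^N p_i(z_i),\qquad P=\Big\{z\in\prod_{i=1}^N Z_i:\ \sum_{i=1}^N A_iz_i=b\Big\}. \tag{3}$$

**Assumption 2** (Continuity). Each $Z_i\subset\mathbb R^{n_i}$, $n_i\geq1$, is a polytope, and each $p_i:Z_i\to\mathbb R$ is continuous. Moreover, $A_i\in\mathbb R^{m\times n_i}$ and $P\neq\emptyset$.

The setting of [3] is $m=n_i=A_i=1$ and $b=0$. Unbounded budgets are covered in Remark 2. Several resources correspond to $n_i=m$ and $A_i=I$.

### 2.3 Nonconvexity of the function $p_i(z_i)$

Let $q_i$ be the convex envelope of $p_i$ on $Z_i$, and let $\rho_i=\sup_{Z_i}(p_i-q_i)$. Number the agents so that $\rho_1\geq\cdots\geq\rho_N$, and put $\rho_i=0$ for $i>N$. Define

$$R_k=\rho_{k+1}+\cdots+\rho_{k+m+1}.$$

For problem (1), these numbers can be bounded directly from the data, whatever the penalty.

**Proposition 1.** Let $p_i$ be given by (2), on any interval. Then

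(a) $\rho_i\leq\max f_i-\min f_i$;

(b) under Assumption 1, $\rho_i\leq\max f_{ib}-\min f_{ib}$.

*Proof.* If $h$ is convex and $h\leq p_i\leq h+r$, then $\rho_i\leq r$. For (a), take $h(z)=\min f_i+M(\min g_i-z)^+$.

For (b), the function $h_i(u)=\min_{x\in X_i}\{f_{ic}(x)+M(g_{ic}(x)-u)^+\}$ is convex and nonincreasing, and
$$p_i(z)=\min_{y\in Y_i}\{f_{ib}(y)+h_i(z-g_{ib}(y))\}.$$
Take $h(z)=\min f_{ib}+h_i(z-\min g_{ib})$. ∎

### 2.4 Contraction of the feasible set

We need the following standard property of linear programs (compare [17]).

**Lemma 1.** Let $G$ be a matrix for which $G\theta=0$ and $\theta\geq0$ imply $\theta=0$. For every $c$ outside finitely many hyperplanes, the problem
$$\min\{c^{\mathsf T}\theta:\ G\theta=e,\ \theta\geq0\}$$
has a unique solution $\theta(e)$ for every feasible $e$. The columns in its support are linearly independent, and $\theta(e)$ is continuous in $e$.

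*Proof.* Each feasible set is a polytope. The direction of any of its edges spans the kernel of a column submatrix of $G$, so only finitely many directions occur as $e$ varies. Choose $c$ orthogonal to none of them. The optimal face then has no edge and is a vertex.

Let $e_r\to e$. Every subsequence has a further subsequence along which $\theta(e_r)$ has a fixed support $S$. By independence of the columns in $S$, it converges to a point $\theta$ that is feasible for $e$ and supported in $S$. A dual optimum for any term of this subsequence is tight on $S$, so it also certifies the optimality of $\theta$. Hence $\theta=\theta(e)$. ∎

The contraction releases the agents one at a time. At each moment, the released agents optimally redistribute the resources that they originally held.

**Theorem 1.** Let Assumption 2 hold, let $0\leq k<N$, and let $\varepsilon>0$. There is a continuous map $\Phi:P\times[0,1]\to P$ such that

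(a) $\Phi(z,0)=z$, and the first $k$ agents never move;

(b) $\Phi(z,1)$ is a continuous function of $(z_1,\ldots,z_k)$ alone;

(c) $F(\Phi(z,\tau))\leq F(z)+R_k+\varepsilon$ for all $z$ and $\tau$.

In particular, for $k=0$ the map $\Phi$ contracts $P$ to a point.

*Proof.* Put $\eta=\varepsilon/(3N)$. For $i>k$, triangulate $Z_i$ so finely that $p_i$ varies by at most $\eta$ on each simplex. Let $V_i$ be the set of vertices. For $z\in P$ and $t=(t_i)_{i>k}$ with $0\leq t_i\leq1$, consider

$$\min_{\theta\geq0}\ \sum_{i>k}\sum_{v\in V_i}c_{iv}\theta_{iv}\quad\text{s.t.}\quad \sum_{v\in V_i}\theta_{iv}=t_i\ \ (i>k),\qquad \sum_{i>k}\sum_{v\in V_i}\theta_{iv}A_iv=\sum_{i>k}t_iA_iz_i. \tag{4}$$

Choose the costs once and for all, with $|c_{iv}-p_i(v)|\leq\eta$, so that Lemma 1 applies.

The barycentric coordinates of the points $z_i$, multiplied by $t_i$, are feasible in (4). Their cost is at most $\sum_{i>k}t_i(p_i(z_i)+2\eta)$. Hence the optimal solution $\theta$ satisfies

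$$\sum_{i>k}\sum_v\theta_{iv}p_i(v)\leq\sum_{i>k}t_ip_i(z_i)+\varepsilon. \tag{5}$$

Call an agent *split* if two or more of its weights are positive. Suppose that $s$ agents have $t_i>0$. The columns in the support of $\theta$ are independent and lie in a space of dimension $s+m$. Each of the $s$ agents contributes at least one column. Thus at most $m$ agents are split.

As $\tau$ runs from $0$ to $1$, raise $t_{k+1},\ldots,t_N$ continuously from $0$ to $1$, one after another. Define $\Phi_i=z_i$ for $i\leq k$, and

$$\Phi_i(z,\tau)=(1-t_i)z_i+\sum_v\theta_{iv}v\qquad(i>k).$$

The constraints of (4) give $\Phi\in P$, and Lemma 1 gives continuity. Property (a) is immediate. At $\tau=1$, the last right-hand side in (4) equals $b-\sum_{i\leq k}A_iz_i$, which proves (b).

Call an agent $i>k$ *exceptional* if it is split or if $0<t_i<1$. There are at most $m+1$ exceptional agents. Any other agent $i>k$ is either at $z_i$ with $t_i=0$, or at a single vertex with $t_i=1$. For such an agent,

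$$p_i(\Phi_i)=(1-t_i)p_i(z_i)+\sum_v\theta_{iv}p_i(v).$$

For an exceptional agent, $p_i(\Phi_i)\leq q_i(\Phi_i)+\rho_i$. Since $q_i$ is convex and $q_i\leq p_i$, the value $p_i(\Phi_i)$ exceeds the same expression by at most $\rho_i$. Summing over the agents and applying (5) proves (c). ∎

**Remark 1.** Theorem 1 has a version for sets. Let $S_i\subset\mathbb R^m$ be finite. Let $K_j$ consist of all $z\in\prod_i\operatorname{conv}S_i$ with $\sum_i z_i=b$ and with at most $j$ indices for which $z_i\notin S_i$. The Shapley–Folkman lemma says that $K_m\neq\emptyset$ whenever $b\in\sum_i\operatorname{conv}S_i$. The construction above, with $k=0$, $V_i=S_i$ and any generic costs, shows that every nonempty $K_j$ contracts to a point inside $K_{j+m+1}$.

### 2.5 Depth of the sublevel sets

Write $P_c=\{z\in P:F(z)\leq c\}$, and let $\widetilde H_j$ denote reduced singular homology with integer coefficients.

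**Definition 1.** The *depth in degree* $j\geq0$, denoted by $\ell_j$, is the infimum of all $r\geq0$ such that $\widetilde H_j(P_c)\to\widetilde H_j(P_{c+r})$ is zero for every $c$.

Thus $\ell_0$ is the largest rise in cost needed to travel from an allocation to a global minimizer. Likewise, $\ell_1$ measures the rise needed to fill a loop of allocations. In the language of persistent homology, $\ell_j$ bounds the lifetime of every class of degree $j$.

**Theorem 2.** Let Assumption 2 hold and let $0\leq k<N$. If $j\geq n_1+\cdots+n_k$, then $\ell_j\leq R_k$. In particular,
$$\ell_j\leq\rho_1+\cdots+\rho_{m+1}\qquad\text{for all }j\geq 0.$$
If all allocations are scalar, then
$$\ell_k\leq\rho_{k+1}+\cdots+\rho_{k+m+1}. \tag{6}$$

*Proof.* For $k=0$, Theorem 1 contracts every nonempty $P_c$ inside $P_{c+R_0+\varepsilon}$.

Let $k\geq1$, and put $n=n_1+\cdots+n_k$ and $\pi(z)=(z_1,\ldots,z_k)\in\mathbb R^n$. By Theorem 1, $\Phi(\cdot,1)=\sigma\circ\pi$ for a continuous map $\sigma$ on the polytope $\pi(P)$. Moreover, $F\circ\sigma\leq c+R_k+\varepsilon$ on $\pi(P_c)$.

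Triangulate $\pi(P)$ so that $F\circ\sigma$ varies by at most $\varepsilon$ on each simplex. Let $Q$ be the union of the closed simplices meeting $\pi(P_c)$. The inclusion of $P_c$ in $P_{c+R_k+2\varepsilon}$ is homotopic to the composition

$$P_c\xrightarrow{\ \pi\ }Q\xrightarrow{\ \sigma\ }P_{c+R_k+2\varepsilon}.$$

A finite simplicial complex in $\mathbb R^n$, $n\geq1$, has no homology in degrees $j\geq n$. The induced map is therefore zero. Let $\varepsilon\to0$. ∎

**Remark 2.** Inequality (6) also holds for $Z_i=\mathbb R$, as in [3]. Every cycle lies in a bounded box, and restricting to a box does not increase the nonconvexities. Note also that, with $\rho_0=0$, the right-hand side of (6) at $k=-1$ is the duality gap bound of [6].

## 3 Algorithm and convergence analysis

A low barrier need not be easy to cross, because the passage may occupy an exponentially small fraction of the feasible set. We now show that, for one resource, this effect cannot increase the worst-case exponent.

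**Assumption 3** (One resource). We have $N\geq3$, $m=n_i=A_i=1$ and $b=0$. Each $Z_i$ is a compact interval of length at most $D$, each $p_i$ is $M$-Lipschitz, and $P$ has dimension $N-1$.

The agents communicate over a connected undirected graph $\mathcal G$, with edge set $\mathcal E$ and neighborhoods $\mathcal N_i$. Let $a(\mathcal G)$ be the second smallest eigenvalue of its Laplacian, so that $a(\mathcal G)\geq4/N^2$. The distributed method of [3] moves resources according to differences of the multipliers $\lambda_i=-p_i'(z_i)$. We run this update in continuous time, choose its sign so that the drift decreases $F$, and add noise on the edges.

**Algorithm 1** Noisy distributed allocation

**Require:** $\beta>0$, $z(0)\in P$, and an independent standard Brownian motion $B_{ij}=-B_{ji}$ on each edge.

1. Each agent evaluates $\lambda_i$ at its current budget and sends it to its neighbors.
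2. Each agent follows
$$dz_i=\sum_{j\in\mathcal N_i}(\lambda_i-\lambda_j)\,dt+\sqrt{2/\beta}\sum_{j\in\mathcal N_i}dB_{ij}.$$
3. An agent at an endpoint of $Z_i$ is reflected, and its neighbors share the correction equally.

Precisely, we mean the reflecting diffusion with reversible law $\mu_\beta\propto e^{-\beta F}dz$ on $P$ and Dirichlet form

$$\mathcal D_\beta(\varphi)=\frac1\beta\int_P\sum_{\{i,j\}\in\mathcal E}(\partial_i\varphi-\partial_j\varphi)^2\,d\mu_\beta,\qquad\varphi\in H^1(P).$$

Here $dz$ is Lebesgue measure in any $N-1$ of the coordinates, and does not depend on which are chosen. The relaxation time is $T_\beta=\sup_\varphi\operatorname{Var}_{\mu_\beta}(\varphi)/\mathcal D_\beta(\varphi)$, over nonconstant $\varphi$.

**Theorem 3.** Let Assumption 3 hold. For every $\beta>0$,

$$T_\beta\leq\frac{150e^3\,\beta N^4D^2(1+\beta MD)^2}{a(\mathcal G)}\;e^{\beta(\rho_1+\rho_2)}. \tag{7}$$

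The proof uses canonical paths with a complementary encoding, a method due to Jerrum and Sinclair [18] and applied to knapsack constraints in [19]. A direct application charges the nonconvexity of two agents to both the path and its complement, which doubles the exponent. We avoid this by directing the paths toward a measure in which one agent is convexified.

For a set $S$ of agents, define

$$F_S=\sum_{i\in S}q_i+\sum_{i\notin S}p_i,\qquad \Xi_S=\int_Pe^{-\beta F_S}dz.$$

Fix an agent $l$ maximizing $\Xi_{\{l\}}$. The first lemma says that convexifying further agents gains little.

**Lemma 2.** If $|S|\leq3$, then $\Xi_S\leq3e^3(1+\beta MD)^2\,\Xi_{\{l\}}$.

*Proof.* Since $\Xi_S$ increases with $S$, assume $|S|=3$. In one dimension, $q_i$ agrees with $p_i$ at the endpoints and is affine on each interval where $q_i<p_i$. In particular, $q_i$ is $M$-Lipschitz.

Fix the coordinates outside $S$. Those in $S$ range over a polygon $Q$, which we may assume has positive area. Let $x^*$ be an extreme point of the set of minimizers of $\sum_{i\in S}q_i$ on $Q$, and let $v^*$ be the minimum value.

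At most one coordinate satisfies $q_i(x_i^*)<p_i(x_i^*)$. Otherwise, a small transfer between two such coordinates would be feasible in both directions and would change the objective affinely. Both directions would then be optimal, contradicting extremality. Hence there is $s\in S$ such that $q_s+\sum_{i\in S\setminus\{s\}}p_i$ equals $v^*$ at $x^*$.

Put $\theta=(1+\beta MD)^{-1}$. On $x^*+\theta(Q-x^*)$, this function is at most $v^*+3/\beta$. That set has area $\theta^2|Q|$. Therefore

$$\int_Qe^{-\beta\sum_{i\in S}q_i}\leq|Q|e^{-\beta v^*}\leq e^3\theta^{-2}\sum_{s\in S}\int_Qe^{-\beta(q_s+\sum_{i\in S\setminus\{s\}}p_i)}.$$

Multiply by $e^{-\beta\sum_{i\notin S}p_i}$ and integrate over the remaining coordinates. ∎

Next we construct the paths. Call $d\in\mathbb R^N$ *generic* if $\sum_i d_i=0$ and no nonempty proper subset of its entries sums to zero. Put

$$U_d=\Big\{t\in[0,1]^N:\ \sum_i d_it_i=0\Big\}.$$

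A *label* is a triple $(i,j,A)$ with $i\neq j$ and $A\subset\{1,\ldots,N\}\setminus\{i,j,l\}$. Its *segment* is the face of $U_d$ on which $t_h=1$ for $h\in A$ and $t_h=0$ for $h\notin A\cup\{i,j\}$. For generic $d$, this face has dimension at most one. On a labeled segment, agent $l$ is either one of the two moving agents or has $t_l=0$.

**Lemma 3.** There is a family $\mathcal L$ of at most $5N^2$ labels, depending only on $N$ and $l$, with the following property. For every generic $d$, some path from $\mathbf0$ to $\mathbf1$ in $U_d$ consists of segments labeled by $\mathcal L$, each used at most once.

*Proof.* Arrange the agents cyclically. For each ordered pair $i\neq j$, let $B$ be the set of agents strictly after $i$ and strictly before $j$, and put $B'=B\setminus\{l\}$. Include $(i,j,B')$ in $\mathcal L$. If $l\in B$, also include

$$(i,l,B'),\quad(i,l,B'\cup\{j\}),\quad(j,l,B'),\quad(j,l,B'\cup\{i\}). \tag{8}$$

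We first use the mountain climbing argument (see [20]). Let $W$ be a continuous $N$-periodic function with slope $d_i$ on $[i-1,i]$. By genericity, its values at integers that are distinct modulo $N$ are distinct. Let $\alpha$ be a maximum point, and let $\omega\in(\alpha,\alpha+N)$ be the minimum point. Consider

$$\Gamma=\{(s,s')\in[\omega-N,\alpha]\times[\alpha,\omega]:\ W(s)=W(s')\}.$$

In each unit square of the integer grid, $\Gamma$ is empty or is a line segment parallel to neither axis. The set $\Gamma$ meets the boundary of the rectangle only at $(\alpha,\alpha)$ and $(\omega-N,\omega)$. Exactly one segment ends at each of these two points. Any other endpoint lies in the interior of a side shared by two squares, and belongs to one segment in each. Thus $\Gamma$ is a finite graph with exactly two vertices of odd degree, and these vertices are joined by a path.

To $(s,s')\in\Gamma$, associate the vector $t$ in which $t_h$ is the length of $[s,s']\cap([h-1,h]+N\mathbb Z)$. Then $t\in[0,1]^N$ and
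$$\sum_h d_ht_h=W(s')-W(s)=0.$$
We obtain a path from $\mathbf0$ to $\mathbf1$ in $U_d$. On each of its edges, two agents $i,j$ move, the corresponding set $B$ has $t_h=1$, and all other agents have $t_h=0$. If $l\notin B$, this edge has the label $(i,j,B')$.

If $l\in B$, allow $t_l$ to vary in $[0,1]$ as well. At an interior point of the edge we have $0<t_i,t_j<1$, so a small decrease of $t_l$ can be compensated by $t_i$. The resulting face of $U_d$ is therefore a polygon, and our edge is its side $t_l=1$. Replace the edge by the rest of the boundary of this polygon. Every new side has $t_l=0$, $t_i\in\{0,1\}$ or $t_j\in\{0,1\}$. Its label is thus $(i,j,B')$ or one of those in (8).

Finally, delete cycles from the resulting walk along the edges of $U_d$. ∎

*Proof of Theorem 3.* By density, it suffices to consider smooth $\varphi$. Let $\nabla\varphi$ denote its gradient along $P$. Draw $z$ from $\mu_\beta$ and, independently, $z'$ from the density $e^{-\beta F_{\{l\}}}/\Xi_{\{l\}}$. Independence gives

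$$\operatorname{Var}_{\mu_\beta}(\varphi)\leq\mathbb E\,(\varphi(z)-\varphi(z'))^2.$$

The vector $d=z'-z$ is almost surely generic. For $t\in U_d$, define two points of $P$ by

$$w_h=z_h+t_hd_h,\qquad \bar w_h=z'_h-t_hd_h.$$

Along the segment labeled $(i,j,A)$, the point $w$ moves in the direction $e_i-e_j$. Its coordinate $w_i$ ranges over a possibly empty interval $I_{ijA}$ of length at most $D$. Moreover, $(\partial_i\varphi-\partial_j\varphi)^2\leq2|\nabla\varphi|^2$. Lemma 3 and the Cauchy–Schwarz inequality yield

$$(\varphi(z)-\varphi(z'))^2\leq10N^2D\sum_{(i,j,A)\in\mathcal L}\int_{I_{ijA}}|\nabla\varphi(w)|^2\,dw_i. \tag{9}$$

Fix a label and put $S=\{i,j,l\}$. We claim that, on its segment,

$$F(w)+F_S(\bar w)\leq F(z)+F_{\{l\}}(z')+\rho_i+\rho_j. \tag{10}$$

An agent $h\notin S$ contributes equally to both sides, since $(w_h,\bar w_h)$ is a permutation of $(z_h,z'_h)$. If $l\notin\{i,j\}$, then $w_l=z_l$ and $\bar w_l=z'_l$, so $l$ also contributes equally. For $h\in\{i,j\}$, convexity gives

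$$p_h(w_h)+q_h(\bar w_h)\leq\rho_h+q_h(w_h)+q_h(\bar w_h)\leq\rho_h+q_h(z_h)+q_h(z_h').$$

This proves (10).

Now use the budget equation to eliminate coordinate $j$ from $z,z',w,\bar w$. Consider the linear map

$$(z,z',w_i)\longmapsto(w,\bar w,z_i).$$

Up to a permutation of coordinates, it only replaces $z_i'$ by $z_i+z_i'-w_i$. It is therefore injective, with determinant $\pm1$. The image of the domain of integration lies in $P\times P\times Z_i$. By (10) and Lemma 2,

$$\begin{aligned}
\mathbb E\int_{I_{ijA}}|\nabla\varphi(w)|^2dw_i
&\leq De^{\beta(\rho_1+\rho_2)}\frac{\Xi_S}{\Xi_{\{l\}}}\int|\nabla\varphi|^2d\mu_\beta\\
&\leq3e^3D(1+\beta MD)^2e^{\beta(\rho_1+\rho_2)}\int|\nabla\varphi|^2d\mu_\beta.
\end{aligned}$$

Summing over the at most $5N^2$ labels in (9), we obtain

$$\operatorname{Var}_{\mu_\beta}(\varphi)\leq150e^3N^4D^2(1+\beta MD)^2e^{\beta(\rho_1+\rho_2)}\int|\nabla\varphi|^2d\mu_\beta.$$

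Since $\sum_{\{i,j\}\in\mathcal E}(\partial_i\varphi-\partial_j\varphi)^2\geq a(\mathcal G)|\nabla\varphi|^2$, inequality (7) follows. ∎

**Corollary 1.** Let Assumption 3 hold, let $z(0)$ be uniform on $P$, and let $0<\delta<1$. If $t\geq T_\beta(\beta MND/2+\log(1/\delta))$, then

$$\frac{\mathbb EF(z(t))-\min_PF}{N}\leq\frac{1+\log(1+\beta MD)}{\beta}+\delta MD.$$

In particular, for fixed $M$ and $D$, any fixed expected error per agent is reached in time polynomial in $N$.

*Proof.* The oscillation of $F$ is at most $MND$. Hence the initial chi-squared divergence from $\mu_\beta$ is at most $e^{\beta MND}$. This divergence decays at least as fast as $e^{-2t/T_\beta}$, so the total variation distance at time $t$ is at most $\delta$.

Let $z^*$ be a minimizer, let $u$ be the uniform law on $P$, and put $\theta=(1+\beta MD)^{-1}$. On $z^*+\theta(P-z^*)$ we have $\beta(F-\min F)\leq N$. Nonnegativity of the relative entropy of $\mu_\beta$ with respect to $u$ gives

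$$\beta\int(F-\min F)\,d\mu_\beta\leq-\log\int e^{-\beta(F-\min F)}du\leq N+(N-1)\log(1/\theta).$$

Combining the two estimates proves the inequality. The last assertion follows from (7), since $\rho_i\leq MD$. ∎

**Remark 3.** Theorem 3 concerns continuous time, and we do not analyze a discretization. Its prefactor is not claimed to be optimal. It does not imply the bounds of [14,15], which are uniform in $N$ for their classes of costs.

## 4 Examples

The following examples show that neither the depth bound nor the exponent can be improved.

**Theorem 4.** Let $m\geq1$, $k\geq0$ and $N\geq N_0:=k+m+1$. Let $r_1\geq\cdots\geq r_{N_0}>0$. There is an instance of (3) with scalar allocations, with $\rho_i=r_i$ for $i\leq N_0$ and $\rho_i=0$ otherwise, such that the following hold.

(a) Equality holds in (6).

(b) If $m=1$, the costs arise through (2) from a problem (1) that satisfies Assumption 1 and has at most two integer choices per agent.

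(c) If $m=1$, $k=0$ and $N\geq3$, then $\lim_{\beta\to\infty}\beta^{-1}\log T_\beta=\rho_1+\rho_2$ on every connected graph.

*Proof.* (a) Take $A_i=(1,i,\ldots,i^{m-1})^{\mathsf T}$ and $b=0$. Any $m$ of these columns are independent. Hence

$$V=\Big\{z\in\mathbb R^N:\ \sum_i A_iz_i=0,\ z_i=0\text{ for }i>N_0\Big\}$$

has dimension $k+1$, and any $k+1$ of the first $N_0$ coordinates determine a point of $V$. Choose $L\geq1$ so that a point of $V$ has Euclidean norm less than $L$ whenever $k+1$ of those coordinates lie in $(-1,1)$. Set $Z_i=[-L,L]$ and

$$p_i(z_i)=r_i(1-|z_i|)^+\quad(i\leq N_0),\qquad p_i(z_i)=K|z_i|\quad(i>N_0), \tag{11}$$

where $K\geq r_1$ will be large. The nonconvexities are as stated.

Let $\Sigma\subset P$ be the sphere of radius $L$ about the origin in $V$. At each point of $\Sigma$, at most $k$ terms in (11) are nonzero. Thus $\Sigma\subset P_c$ for $c=r_1+\cdots+r_k$.

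Put $\pi(z)=(z_1,\ldots,z_{k+1})$. If $z\in P$ and $\pi(z)=0$, the $m$ coordinates $z_{k+2},\ldots,z_{N_0}$ are linear functions of $(z_i)_{i>N_0}$. For large $K$, we then have
$$\sum_{i=k+2}^{N_0}r_i|z_i|\leq K\sum_{i>N_0}|z_i|,$$
and consequently $F(z)\geq r_1+\cdots+r_{N_0}=c+R_k$.

For $0\leq r<R_k$, the map $\pi$ therefore sends $P_{c+r}$ into $\mathbb R^{k+1}\setminus\{0\}$. Since $\pi|_V$ is an isomorphism, it sends the class of $\Sigma$ to a generator of $\widetilde H_k(\mathbb R^{k+1}\setminus\{0\})$. So this class survives in $P_{c+r}$, and $\ell_k\geq R_k$.

(b) Subtract $Kz_i$ from every cost. This changes neither the nonconvexities nor $F$ on $P$. Take $M=2K$. For $i\leq N_0$, let $X_i=[-2L-1,2L+1]$, $Y_i=\{-1,1\}$, and

$$g_i(x,y)=x+(L+1)y,\qquad f_i(x,y)=r_i(|x|-L)^+-Kg_i(x,y).$$

The function $f_i$ is nonincreasing and $M$-Lipschitz in $x$. For $|z|\leq L$ and fixed $y$, the minimum in (2) is therefore attained at $x=z-(L+1)y$. Its value is $r_i(1-yz)^+-Kz$. Minimizing over $y$ gives $r_i(1-|z|)^+-Kz$, as required. For $i>N_0$, take $X_i=[-L,L]$, $g_i=x$ and $f_i=K|x|-Kx$.

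(c) Fix $0<\eta<1$ and let $\varphi(z)=\max\{-1,\min\{1,z_1/\eta\}\}$. If $|z_1|\leq\eta$, then $|z_2|\leq\eta+\sum_{i>2}|z_i|$, so $F(z)\geq(1-\eta)(r_1+r_2)$. Since $F$ is continuous with minimum zero,

$$\mu_\beta(|z_1|\leq\eta)\leq e^{-\beta[(1-\eta)(r_1+r_2)-o(1)]}\qquad(\beta\to\infty).$$

By symmetry, $\varphi$ has mean zero, so its variance tends to one. Also, $\mathcal D_\beta(\varphi)\leq N\beta^{-1}\eta^{-2}\mu_\beta(|z_1|\leq\eta)$. Letting first $\beta\to\infty$ and then $\eta\to0$ gives the lower bound on the limit. Theorem 3 gives the upper bound. ∎

Shallow minima can be very numerous. Take $m=1$, $p_i=(1-|z_i|)^+$ and $Z_i=[-N,N]$ for all $i$. The set $P_0$ has $2^N-2$ components, one for each nonconstant sign pattern. By Theorem 1, they all lie in a single component of $P_c$ as soon as $c>2$.

Finally, consider the test problems of [3]. They satisfy Assumption 1 with $f_{ib}=c_iy_i$, where $y_i\in\{0,1\}$ and $0<c_i\leq1$. Proposition 1 gives $\rho_i\leq1$. Their master problems therefore have depth at most $2$ in every degree, for every number of agents and every penalty $M$.

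## 5 Conclusion

Right-hand side allocation can create exponentially many local minima, but their depth is controlled by the $m+1$ most nonconvex agents. For scalar allocations, the exact worst-case depth in degree $k\leq N-m-1$ is $\rho_{k+1}+\cdots+\rho_{k+m+1}$. For one resource and Lipschitz costs on bounded intervals, $\rho_1+\rho_2$ is also the optimal exponent for the relaxation time of the noisy distributed dynamics, with a polynomial prefactor. We have not proved an analogue of Theorem 3 for several resources.

## References

1. Notarnicola I, Notarstefano G. Constraint-coupled distributed optimization: a relaxation and duality approach. IEEE Trans Control Netw Syst, 2020, 7: 483–492
2. Camisa A, Notarnicola I, Notarstefano G. Distributed primal decomposition for large-scale MILPs. IEEE Trans Autom Control, 2022, 67: 413–420
3. Tian F, Liu H, Yu W. A distributed decomposition algorithm for solving large-scale mixed integer programming problem. Sci China Inf Sci, 2024, 67: 222205
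4. Starr R M. Quasi-equilibria in markets with non-convex preferences. Econometrica, 1969, 37: 25–38
5. Aubin J P, Ekeland I. Estimates of the duality gap in nonconvex optimization. Math Oper Res, 1976, 1: 225–245
6. Udell M, Boyd S. Bounding duality gap for separable problems with linear constraints. Comput Optim Appl, 2016, 64: 355–378
7. Bi Y, Tang A. Duality gap estimation via a refined Shapley–Folkman lemma. SIAM J Optim, 2020, 30: 1094–1118
8. Dubois-Taine B, d'Aspremont A. Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. 2024. ArXiv:2406.18282
9. Dey S S, Xu J. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. 2026. ArXiv:2601.19003
10. Grinberg V S, Sevast'yanov S V. Value of the Steinitz constant. Funct Anal Appl, 1980, 14: 125–126
11. Freeman C D, Bruna J. Topology and geometry of half-rectified network optimization. In: Proceedings of ICLR, 2017
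12. Qin L, Pu Y. On the convergence of a noisy gradient method for non-convex distributed resource allocation: saddle point escape. 2025. ArXiv:2508.06922
13. Holley R A, Kusuoka S, Stroock D W. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J Funct Anal, 1989, 83: 333–347
14. Caputo P. Uniform Poincaré inequalities for unbounded conservative spin systems: the non-interacting case. Stoch Process Appl, 2003, 106: 223–244
15. Menz G, Otto F. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. Ann Probab, 2013, 41: 2182–2224
16. Barthe F, Milman E. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. Commun Math Phys, 2013, 323: 575–625
17. Walkup D W, Wets R J B. Lifting projections of convex polyhedra. Pac J Math, 1969, 28: 465–475
18. Jerrum M, Sinclair A. Approximating the permanent. SIAM J Comput, 1989, 18: 1149–1178
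19. Morris B, Sinclair A. Random walks on truncated cubes and sampling 0-1 knapsack solutions. SIAM J Comput, 2004, 34: 195–226
20. Goodman J E, Pach J, Yap C K. Mountain climbing, ladder moving, and the ring-width of a polygon. Am Math Mon, 1989, 96: 494–510
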